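# The Under-Parameterized Double Descent Peak: Exact Location and Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Sonthalia showed that for ridge regression on a rank-one signal with white input noise, an asymptotic risk formula has a local maximum at $n=(1+\mu^2)d$. Here $n$ is the sample size, $d$ the dimension and $\mu^2$ the ridge parameter. We determine the shape of the exact risk. For every fixed rank and all large $d$, it has one valley and one peak over all sample sizes, and we locate the peak to within one sample. In their model with $\mu=1$, the peak is at $n=2d-23$.

We then allow arbitrary rank and correlated noise, and find three sharp thresholds. An under-parameterized peak exists for every $\mu$ exactly when the limiting ratio of rank to dimension is at most $1/28$. For low-rank signals, the largest noise condition number that keeps every peak under-parameterized is $3$, and the largest that guarantees a single peak is $7+4\sqrt3$.

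## 1 Introduction

The risk of least squares usually peaks when the sample size $n$ equals the dimension $d$. Li and Sonthalia [1] found a simple ridge-regularized model whose peak lies in the *under-parameterized regime* $n>d$, at $d/n=1/(1+\mu^2)$.

Their theorem leaves three questions open.

1. It concerns a formula with error $o(1/d)$, whereas near the peak one extra sample changes the risk by order $d^{-3}$. How many peaks does the exact risk have, and where are they?
2. The signal has rank one. Their experiments suggest that the location does not depend on the rank, yet the peak is absent at full rank. What happens in between?
3. The noise is white. Does the effect survive correlations?

**Contributions.** We answer these questions for Gaussian noise.

- **Increments of the risk.** For any rank and any bounded, well-conditioned noise covariance, we approximate the risk and all of its finite differences in $n$ (Theorem 1). This lets us count the peaks of the exact risk.
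- **Exact location.** For fixed rank, the risk decreases until $n\asymp d^{2/3}$, increases until $n=(1+\mu^2)d+O(1)$, and then decreases forever. We compute the $O(1)$ term (Theorem 2).
- **Rank.** The location $n/d\to1+\mu^2$ holds precisely for ranks $o(d)$. The peak survives every ridge strength precisely when the relative rank is at most $1/28$ (Theorem 3).
- **Noise spectrum.** Beyond condition number $3$, regularization can move the peak in the opposite direction. Beyond $7+4\sqrt3$, the peak can split. Any number of under-parameterized peaks can occur (Theorem 4).

**Organization.** Section 2 reviews earlier work. Section 3 gives the model and the risk formula. Sections 4 and 5 treat white and correlated noise. Appendix A contains all proofs.

## 2 Prior Work on the Peak

**Input noise.** The closest results are Theorems 1 and 2 of [1]. That paper also conjectures a low-rank extension and supports it with experiments. Unregularized denoisers were analyzed for rank one in [2], for low rank in [3], and with a bottleneck in [4]. Risk formulas for rank-one spiked regression appear in [5].

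| Rank | Noise | Ridge | Statement about the peak | Reference |
|---|---|---|---|---|
| Low | White | No | At the interpolation point | [2, 3] |
| 1 | White | Yes | Local maximum of an asymptotic formula | [1] |
| Fixed | White | Yes | Unique, located to one sample | Theorem 2 |
| Any | White | Yes | Sharp rank threshold | Theorem 3 |
| $o(d)$ | Correlated | Yes | Sharp condition-number thresholds | Theorem 4 |

**Output noise.** The factor $B/(1-\gamma)$ in our formula is the known deterministic equivalent for ordinary ridge regression [6, 7, 8]. We rederive it only to obtain the rate we need. The $1/d$ correction for real Wishart matrices is also classical [9].

Lin and Dobriban [10] prove unimodality of limiting variance terms for isotropic data. Nakkiran et al. [11] prove finite-sample monotonicity for isotropic data under optimal tuning. Widely separated covariance scales are known to produce several peaks [11, 12, 13]. Our spectral results identify exactly how much anisotropy can reverse or split the peak at a fixed ridge.

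Lemma 1 adapts a device from dimension-free Remez inequalities [14]: a complex evaluation functional is represented by a probability measure, and then products are taken.

## 3 Rank and Noise Spectrum Determine the Risk Curve

### 3.1 Model Assumptions

Let $X_{trn},A_{trn}\in\mathbb R^{d\times n}$ be the signal and the noise, and let $\beta$ be a matrix with $d$ rows. Put $\lambda=\mu^2>0$. As in [1], the estimator and its risk are

$$W=\arg\min_W\|\beta^TX_{trn}-W(X_{trn}+A_{trn})\|_F^2+\lambda\|W\|_F^2,$$

$$\mathcal R(n)=n_{tst}^{-1}\,\mathbb E\|\beta^TX_{tst}-W(X_{tst}+A_{tst})\|_F^2 .$$

**Assumption 1.** The signals are deterministic and satisfy
$$X_{trn}X_{trn}^T/n=X_{tst}X_{tst}^T/n_{tst}=USU^T.$$
Here $n\ge r$, the matrix $U\in\mathbb R^{d\times r}$ has orthonormal columns, and $S\succ0$. We normalize $b=U^T\beta$ by $\|b\|_F=1$.

**Assumption 2.** All noise columns are independent with law $\mathcal N(0,\Sigma/d)$. The norms $\|\Sigma\|$ and $\|\Sigma^{-1}\|$ are bounded independently of $d$.

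We hold $d,U,S,\Sigma,\beta,\mu$ fixed and vary $n$. Write
$$t=n/d,\qquad \rho=r/d,\qquad p=1-\rho,\qquad \theta=d\,\lambda_{\min}(S).$$
The under-parameterized regime is $t>1$, and $\theta$ measures the signal-to-noise ratio in the weakest signal direction. Theorem 2 of [1] is the case $r=1$, $S=1$, $\Sigma=I$, where $\theta=d$.

A *peak* is a run of consecutive sample sizes on which $\mathcal R$ is constant and larger than at both neighboring sizes. We write $\Delta f(n)=f(n+1)-f(n)$.

### 3.2 Expected Risk and Its Increments

Complete $U$ to an orthogonal matrix $[U\ U_\perp]$, and let $\ell_1,\dots,\ell_{d-r}$ be the eigenvalues of $\Sigma_\perp=U_\perp^T\Sigma U_\perp$. For $m\ge0$, define $\eta\ge0$ by

$$m=\eta+M_1,\qquad M_j=\frac1d\sum_i\tau_i^j,\qquad \tau_i=\frac{\eta\ell_i}{\eta\ell_i+\lambda}.\tag{1}$$

Let $\bar w$ minimize $\operatorname{Tr}w^T(\eta\Sigma+\lambda I)w$ subject to $U^Tw=b$. Put $B=\operatorname{Tr}\bar w^T\Sigma\bar w$ and $\gamma=M_2/m$, with $\gamma=0$ at $m=0$. Finally, set

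$$G(m)=\frac{B}{1-\gamma},\qquad F(t)=\Big(1+\frac\rho t\Big)G(t-\rho).\tag{2}$$

**Theorem 1 (Risk and Increments).** *Fix $\mu>0$, $T>1$, $\alpha\in(0,1)$ and an integer $j\ge0$. There is a constant $C$ such that, whenever $d,\theta\ge C$, $n\ge r$ and $1/T\le n/d\le T$,*
$$\big|d^{\,j+1}\Delta^j\mathcal R(n)-F^{(j)}(n/d)\big|\le C\,(1/d+1/\theta)^{1-\alpha}.$$
*The constant depends only on $\mu,T,\alpha,j$ and the bounds on $\Sigma$. For $j=0$ one may take $\alpha=0$.*

*Sketch.* A strong signal forces $WU\approx b^T$. The remaining weights perform a ridge regression of the noise inside the signal subspace on the noise outside it, which gives $G$. Giving extra samples complex weights shows that the $k$th difference of $d\mathcal R$ is $O(d^{-k})$. Interpolation then transfers the approximation to every difference.

**Corollary 1 (Counting Peaks).** *Let $d,\theta\to\infty$, and suppose $F\to F_\infty$ on a compact interval $I\subset(\limsup\rho,\infty)$. Suppose the critical points of $F_\infty$ in $I$ are interior and nondegenerate. Then, for large $d$, the peaks of $\mathcal R$ with $n/d\in I$ correspond one-to-one to the local maxima of $F_\infty$ inside $I$, and converge to them.*

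There is also a general limit on how far regularization can move a peak.

**Proposition 1.** *For every $r<d$, $U$ and $\Sigma$, we have $F'(t)<0$ whenever $t>1+\frac{\mu^2}{d-r}\sum_i\ell_i^{-1}$.*

## 4 White Noise

For $\Sigma=I$, put
$$L=m+p+\lambda,\qquad v=m-p+\lambda,\qquad D=L^2-4mp=v^2+4p\lambda .$$
Solving (1) gives

$$G(m)=\frac12\Big(1+\frac L{\sqrt D}\Big),\qquad G'(m)=\frac{p\,(p+\lambda-m)}{D^{3/2}}.\tag{3}$$

### 4.1 The Peak to Within One Sample

**Theorem 2 (Exact Under-Parameterized Peak).** *Let $\Sigma=I$ and fix $\mu,r,S,b$. Put $\kappa=\mu/\sqrt{1+\mu^2}$, $\varsigma=\operatorname{Tr}(b^TS^{-1}b)$, and*
$$n_\star=(1+\mu^2)d+\kappa-4\mu^2(1+\kappa)\,r-4\mu^3\sqrt{1+\mu^2}\,(1+\kappa)^2\,\varsigma .$$
*For all large $d$ there are integers $n_1\asymp d^{2/3}$ and $n_2$, with*
$$|n_2-n_\star|\le\tfrac12+O(d^{-1/3}),$$
*such that $\mathcal R$ decreases on $[r,n_1]$, increases on $[n_1,n_2]$, and decreases on $[n_2,\infty)$. The monotonicity is strict, apart from at most one tie at each turning point.*

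In the model of [1], $r=\varsigma=1$. For $\mu=1$ this gives $n_\star=2d-12-\frac{15}2\sqrt2\approx2d-22.61$. Hence the only peak is at $n=2d-23$ for all large $d$.

### 4.2 High Rank Moves the Peak and Can Remove It

**Theorem 3 (Rank Threshold).** *Let $\Sigma=I$, $\theta\to\infty$ and $r/d\to\rho\in[0,1)$. The limit curve $F_\infty$ on $(\rho,\infty)$ has the following properties.*

1. *If $\rho=0$, its only critical point is a nondegenerate maximum at $t=1+\mu^2$.*
2. *If $\rho>0$, it has at most one local maximum. When the maximum exists, it lies strictly below $1+\mu^2$ and all critical points are nondegenerate.*
3. *If $\rho\le1/28$, then for every $\mu>0$ the maximum exists and lies in $t>1$.*
4. *If $\rho>1/28$, then $F_\infty'<0$ everywhere for all sufficiently large $\mu$.*

By Corollary 1, these conclusions describe the exact risk on compact ranges of $n/d$.

**Connection to prior work.** The rank independence observed in [1] therefore holds for all $r=o(d)$ and fails at every proportional rank. The cause is the factor $1+r/n$ in (2). It accounts for training noise in the row space of $X_{trn}$, which the estimator cannot separate from the signal.

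## 5 Correlated Noise Can Reverse or Split the Peak

Now let $r=o(d)$ and $\theta\to\infty$. Assume that $U^T\Sigma U_\perp=0$, and that the spectral distribution of $\Sigma_\perp$ converges to $\nu$. Let $K$ be the ratio of the largest to the smallest point of the support of $\nu$.

Then $\bar w=Ub$, so $B$ does not depend on $t$. Up to this constant factor, the limit curve is $F_\infty=1/(1-\gamma)$, with $m=t$ and the sums in (1) replaced by integrals against $\nu$. It has at least one local maximum, since $\gamma\to0$ both as $t\to0$ and as $t\to\infty$.

**Theorem 4 (Spectral Thresholds).**

1. *If $K\le3$, then for every $\mu$ all critical points lie in $t>1$. For each $K>3$, there is a $\nu$ such that $F_\infty'<0$ on $[1,\infty)$ for all small $\mu$. Its peaks are then over-parameterized.*
2. *If $K\le7+4\sqrt3$, then for every $\mu$ there is exactly one critical point, and it is a nondegenerate maximum. For each larger $K$, some $\nu$ and $\mu$ give two nondegenerate maxima in $t>1$.*
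3. *If $\nu$ consists of $k$ atoms, there are at most $k$ local maxima. For every $k$, some such $\nu$ and some $\mu$ give exactly $k$, all in $t>1$, with all critical points nondegenerate.*

Corollary 1 again transfers these statements to the exact risk.

**Connection to prior work.** The shift into the under-parameterized regime found in [1] persists under moderate correlations, but its direction depends on the noise spectrum. Our examples with several peaks use a large ridge, and those peaks are shallow.

## 6 Conclusion

The peak found in [1] is the unique peak of the exact risk, and its position can be computed to one sample. The thresholds $1/28$, $3$ and $7+4\sqrt3$ describe how far the phenomenon extends.

Our results assume Gaussian noise, fixed $\mu$, and equal training and test signal moments. We have not made the required size of $d$ explicit. Sharp spectral thresholds without the condition $U^T\Sigma U_\perp=0$ remain open, although Theorem 1 and Proposition 1 apply there.

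## References

1. X. Li and R. Sonthalia. Least squares regression can exhibit under-parameterized double descent. NeurIPS, 2024. arXiv:2305.14689.
2. R. Sonthalia and R. R. Nadakuditi. Training data size induced double descent for denoising feedforward neural networks and the role of training noise. TMLR, 2023.
3. C. Kausik, K. Srivastava and R. Sonthalia. Double descent and overfitting under noisy inputs and distribution shift for linear denoisers. arXiv:2305.17297.
4. J. Ham, M. Fleissner and D. Ghoshdastidar. Impact of bottleneck layers and skip connections on the generalization of linear denoising autoencoders. arXiv:2505.24668.
5. J. Li and R. Sonthalia. Risk phase transitions in spiked regression: alignment driven benign and catastrophic overfitting. arXiv:2510.01414.
6. E. Dobriban and S. Wager. High-dimensional asymptotics of prediction: ridge regression and classification. Ann. Statist., 2018.
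7. T. Hastie, A. Montanari, S. Rosset and R. J. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. Ann. Statist., 2022.
8. C. Cheng and A. Montanari. Dimension free ridge regression. arXiv:2210.08571.
9. Z. D. Bai and J. W. Silverstein. CLT for linear spectral statistics of large-dimensional sample covariance matrices. Ann. Probab., 2004.
10. L. Lin and E. Dobriban. What causes the test error? Going beyond bias-variance via ANOVA. JMLR, 2021.
11. P. Nakkiran, P. Venkat, S. Kakade and T. Ma. Optimal regularization can mitigate double descent. arXiv:2003.01897.
12. G. Mel and S. Ganguli. A theory of high dimensional regression with arbitrary correlations between input features and target functions. ICML, 2021.
13. G. Kim. Universal law of double descent from a single eigenvalue. arXiv:2612.47897.
14. J. Slote, A. Volberg and H. Zhang. A dimension-free discrete Remez-type inequality on the polytorus. arXiv:2305.10828.

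## Appendix A: Proofs

The risk, $B$ and $\varsigma$ are sums over the columns of $b$, and all our estimates are uniform over unit vectors. We may therefore take $b$ to be a unit vector and write $W=w^T$.

Put $\operatorname{tr}=d^{-1}\operatorname{Tr}$. For random quantities, $O(\cdot)$ holds in every fixed $L^k$ norm unless stated otherwise. We use the standard bound that an $i\times j$ standard Gaussian matrix has norm above $\sqrt i+\sqrt j+x$ with probability at most $e^{-x^2/2}$.

### A.1 Proof of Theorem 1

#### Step 1: An exact formula

Right multiplication by an orthogonal matrix preserves the law of the noise. So we may assume $X_{trn}=[U(nS)^{1/2}\ \ 0]$ and $A_{trn}=[A_1\ A]$, where $A_1$ has $r$ columns and $A$ has $N=n-r$ columns. With $s=1/n$, define
$$H=AA^T+\lambda I,\qquad Q=H^{-1},\qquad E=\sqrt s\,S^{-1/2},\qquad \tilde U=U+A_1E .$$
The Woodbury identity gives

$$w=Q\tilde Uy,\qquad y=(E^2+\tilde U^TQ\tilde U)^{-1}b,\qquad U^Tw-b=Ez,\qquad z=-A_1^Tw-Ey.\tag{4}$$

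Treat $N$ and $s$ as independent parameters, and put $g_1(N,s)=\mathbb E\,w^T\Sigma w$ and $g_2(N,s)=\mathbb E\,z^Tz$. The test error of $w$ is $s\,z^Tz+w^T\Sigma w/d$, so

$$d\,\mathcal R(n)=g_1(n-r,1/n)+\tfrac dn\,g_2(n-r,1/n).\tag{5}$$

At $s=0$, the vector $w$ is the minimizer $w_0$ of $w^THw$ subject to $U^Tw=b$. It is independent of $A_1$. With $g_0(N)=\mathbb E\,w_0^T\Sigma w_0$, we get

$$g_1(N,0)=g_0(N),\qquad g_2(N,0)=\rho\,g_0(N).\tag{6}$$

For $s>0$, the training objective equals $\|z+A_1^Tw\|^2+w^THw$. Comparing with the candidate $w=Ub$, $z=0$ gives

$$\|w\|+\|z\|\le C(1+\|A_1\|+\|A\|)^2\qquad\text{for all }s\ge0.\tag{7}$$

#### Step 2: Bounds on all differences

**Lemma 1.** *Let $\Omega\subset\mathbb C$ be an open disc containing $[0,1]$. Let $f$ be symmetric and holomorphic near $\bar\Omega^d$, with $|f|\le1$ on $\bar\Omega^d$. Let $f_j$ be its value at a point with $j$ ones and $d-j$ zeros. Then $\binom dk|\Delta^kf_0|\le C_\Omega^k$.*

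*Proof.* Map $\Omega$ onto the unit disc by a Möbius map sending $0$ to $0$ and $1$ to some $a\in(0,1)$. For complex $x$ with $|x|\le(1-a)/2$, the function
$$1+2\operatorname{Re}\Big(x\sum_{j\ge1}a^j\bar\omega^j\Big)$$
is a probability density with respect to the uniform measure on the unit circle. It integrates $\omega^j$ to $xa^j$ for $j\ge1$. Hence it integrates a holomorphic function $g$ to $g(0)+x(g(a)-g(0))$.

Integrating $f$ against the product measure gives $|\sum_k\binom dkx^k\Delta^kf_0|\le1$. Cauchy's coefficient estimate finishes the proof. ∎

**Lemma 2.** *Let $N_0\le Td$. For $i=1,2$ and $N_0\le N\le N_0+d$, there are functions $\tilde g_i(N,s)$, holomorphic in $|s|\le\lambda_{\min}(S)/C$, with*
$$|\Delta_N^k\tilde g_i(N_0,s)|\le C_kd^{-k}\qquad(0\le k\le d).$$
*For real $s\ge0$ in this disc, $\tilde g_i=g_i+O(e^{-d/C})$.*

*Proof.* Let $A$ have $N_0$ columns, and take further independent noise columns $a'_1,\dots,a'_d$. In (4), replace $H$ by
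$$H(\omega)=\lambda I+AA^T+\sum_i\omega_ia_i'a_i'^T.$$
Let $\mathcal G$ be the event that the matrix of all noise columns has norm at most a large constant. Its complement has probability $O(e^{-d/C})$.

Take $\Omega=\{|\omega-\frac12|<\frac12+\delta\}$ for a small constant $\delta$. On $\mathcal G$, for $\omega\in\bar\Omega^d$, we have $\|H\|\le C$ and $\operatorname{Re}H\succeq\lambda I/2$, where $\operatorname{Re}$ denotes the Hermitian part. Thus $\|Q\|\le2/\lambda$ and $\operatorname{Re}Q=Q^*(\operatorname{Re}H)Q\succeq I/C$. It follows that $U^TQU$ has a bounded inverse. So does $E^2+\tilde U^TQ\tilde U$, for complex $\sqrt s$ with $\|E\|$ below a small constant.

Therefore $\mathbb E[1_{\mathcal G}w^T\Sigma w]$ and $\mathbb E[1_{\mathcal G}z^Tz]$ are bounded and holomorphic in $(\omega,\sqrt s)$. They are symmetric in $\omega$. The substitution $A_1\to-A_1$ shows that they are even in $\sqrt s$, hence holomorphic in $s$.

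Define $\tilde g_i(N_0+j,s)$ by setting $j$ weights to one and the others to zero. Lemma 1 bounds the differences, and (7) bounds the contribution of $\mathcal G^c$. ∎

Suppose $1/T\le n/d\le T$ and $\theta$ is large, and take $N_0=n-r$. The function $\tilde g_1(N,1/x)+(d/x)\tilde g_2(N,1/x)$ is holomorphic in $|x-n|\le n/2$. By Cauchy's estimates, its mixed differences $\Delta_N^i\Delta_x^j$ at $(N_0,n)$ are $O(d^{-i-j})$. In (5), we have $\Delta=\Delta_N+\Delta_x+\Delta_N\Delta_x$. Hence, for every fixed $k$,

$$\Delta^k(d\mathcal R)(n)=O(d^{-k}).\tag{8}$$

Lemma 2 at $s=0$ also gives $\Delta^kg_0(N)=O(d^{-k})$ for $0\le N\le Td$.

**Lemma 3.** *Let $k\ge2$ and $d^{-2}\le\epsilon\le1$. Suppose $f=O(\epsilon)$ and $\Delta^kf=O(d^{-k})$ on the integers in $[n,n+2kd]$. Then $d^j\Delta^jf(n)=O(\epsilon^{1-j/k})$ for $j<k$.*

*Proof.* Let $h=\lceil d\epsilon^{1/k}\rceil$, and let $\pi$ be the polynomial of degree below $k$ that agrees with $f$ at $n,\dots,n+k-1$. Summing $\Delta^kf$ a total of $k$ times gives $f-\pi=O((h/d)^k)=O(\epsilon)$ on $[n,n+kh]$.

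So $\pi(n+hx)=O(\epsilon)$ at $x=0,\dots,k-1$, and its coefficients in $x$ are $O(\epsilon)$. Thus $\Delta^jf(n)=\Delta^j\pi(n)=O(\epsilon h^{-j})$. ∎

#### Step 3: The random matrix estimate

Define
$$P=U_\perp(U_\perp^THU_\perp)^{-1}U_\perp^T,\qquad \bar P_\eta=U_\perp(\eta\Sigma_\perp+\lambda I)^{-1}U_\perp^T.$$
Write $\bar P=\bar P_\eta$ when $\eta$ solves (1) with $m=N/d$.

**Lemma 4.** *For $0\le N\le Td$, we have $g_0(N)=G(m)+O(1/d)$. For deterministic $Z$ of bounded norm, $\operatorname{tr}ZP=\operatorname{tr}Z\bar P+O(1/d)$.*

*Proof.* We have $w_0=(I-PH)Ub$. A variation $\dot H$ gives $\dot P=-P\dot HP$ and $\dot w_0=-P\dot Hw_0$. Put
$$\hat\eta=m-\operatorname{tr}A^TPA=m-p+\lambda\operatorname{tr}P\in[0,m].$$
The norms $\|P\|$ and $\|PA\|$ are bounded. So $\operatorname{tr}ZP$ is an $O(1/d)$-Lipschitz function of the underlying standard Gaussian entries. By Gaussian concentration, $\operatorname{tr}ZP$ and $\hat\eta$ fluctuate by $O(1/d)$.

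Gaussian integration by parts in each column of $A$ gives

$$\mathbb E\operatorname{tr}(ZAA^TP)=\mathbb E[\hat\eta\operatorname{tr}(Z\Sigma P)]-\tfrac1d\,\mathbb E\operatorname{tr}(A^TP\Sigma Z^TPA).\tag{9}$$

Let $\eta'=\mathbb E\hat\eta$. The identity $\bar P_{\eta'}-P=\bar P_{\eta'}(AA^T-\eta'\Sigma)P$ and (9) yield $\mathbb E\operatorname{tr}ZP=\operatorname{tr}Z\bar P_{\eta'}+O(1/d)$. Taking $Z=I$ in (9) then gives
$$m=\eta'(1+\operatorname{tr}\Sigma\bar P_{\eta'})+O(1/d).$$
This is (1) up to $O(1/d)$. Since $dm/d\eta\ge1$ in (1), we get $\eta'=\eta+O(1/d)$. This proves the trace estimate.

Next let $u=Zw_0+u_0$, with $u_0$ deterministic and bounded. Let $a_j$ be the columns of $A$, and put $e_j=a_j^Tw_0$. The Jacobian $\mathcal J_j$ of $a_j\mapsto e_ju$ satisfies
$$\operatorname{Tr}(\Sigma\mathcal J_j)=(1-a_j^TPa_j)\,u^T\Sigma w_0-e_j^2\operatorname{Tr}(\Sigma ZP)-e_ja_j^TP\Sigma u-e_jw_0^T\Sigma ZPa_j .$$
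The last two terms sum over $j$ to $O(1)$. Integration by parts therefore gives

$$\mathbb E\,u^TAA^Tw_0=\eta\,\mathbb E\,u^T\Sigma w_0-\operatorname{tr}(\Sigma Z\bar P)\,\mathbb E\|e\|^2+O(1/d).\tag{10}$$

The choice $u=w_0$ gives $(1+\operatorname{tr}\Sigma\bar P)\,\mathbb E\|e\|^2=\eta g_0+O(1/d)$.

Now choose $u=\bar P\Sigma(w_0+\bar w)$. It lies in the range of $U_\perp$, so $u^THw_0=0$. Also $\bar P(\eta\Sigma+\lambda I)w_0=w_0-\bar w$. Hence (10) becomes
$$g_0-B=\operatorname{tr}[(\Sigma\bar P)^2]\,\mathbb E\|e\|^2+O(1/d)=\gamma g_0+O(1/d),$$
because $\gamma=\eta\operatorname{tr}[(\Sigma\bar P)^2]/(1+\operatorname{tr}\Sigma\bar P)$. Finally, $\gamma\le\max_i\tau_i\le1-1/C$, so we may divide by $1-\gamma$. ∎

#### Step 4: Combining the estimates

The last formula for $\gamma$, together with $dm/d\eta\ge1$ and $\bar w=(I-\eta\bar P\Sigma)Ub$, shows that each derivative of $G$ is uniformly bounded on $[0,T]$.

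Lemma 2 gives $g_i(N,1/n)=g_i(N,0)+O(1/\theta+e^{-d/C})$. By (5), (6) and Lemma 4,
$$d\mathcal R(n)=F(n/d)+O(1/d+1/\theta).$$
Enlarge $T$ and apply Lemma 3 to the error, using (8) with $k>j/\alpha$. Since $d^j\Delta^j[F(n/d)]=F^{(j)}(n/d)+O(1/d)$, the theorem follows. ∎

*Proof of Corollary 1.* The uniform derivative bounds imply $F\to F_\infty$ in $C^2(I)$. Outside small neighborhoods of the critical points, $\Delta\mathcal R$ has the sign of $F'_\infty$. Inside each neighborhood, $\Delta^2\mathcal R$ has a fixed strict sign, so $\Delta\mathcal R$ changes sign exactly once. ∎

### A.2 Proof of Theorem 2

We first verify (3). For $\Sigma=I$ we have $B=1$. With $x=1+\eta/\lambda$, equation (1) gives
$$\tau=1-1/x,\qquad m=\tau(\lambda x+p),\qquad v=\lambda x-p/x,\qquad \sqrt D=\lambda x+p/x.$$
So $G=(\lambda x+p)/\sqrt D$, which is (3). We also put
$$q=\operatorname{tr}\bar P=\frac p{\lambda x}=\frac{\sqrt D-v}{2\lambda},$$
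so that $\lambda q^2+vq=p$ and $\partial_\lambda(\lambda q)=G-1$.

#### Step 1: The next order

**Lemma 5.** *For fixed $r$ and $S$, uniformly in $N\le Td$ and $0\le s\le T/d$,*

$$\begin{aligned}
g_0&=G+\tfrac1d\,\partial_\lambda\big[\lambda(G-1)/\sqrt D\big]+O(d^{-3/2}),\\
g_1&=g_0-s\varsigma\,G\,(1+2/q)+O(d^{-3/2}),\\
g_2&=\rho g_0+s\varsigma\,(1+1/q)^2+O(d^{-3/2}).
\end{aligned}$$

*Proof.* Let $\hat q=\operatorname{tr}P$. We have $w_0=Ub-PAA^TUb$, and $A^TUb$ is independent of $PA$. Hence
$$g_0-1=\mathbb E\operatorname{tr}(A^TP^2A)=\partial_\lambda(\lambda\,\mathbb E\hat q).$$
Equation (9) with $Z=I$ reads $\lambda\mathbb E\hat q^2+v\,\mathbb E\hat q-p=(g_0-1)/d$. Since $\hat q=q+O(1/d)$ and $2\lambda q+v=\sqrt D$,
$$\mathbb E\hat q=q+\frac{G-1}{d\sqrt D}+O(d^{-2}).$$
This holds locally uniformly in $\lambda$, and each $\lambda$-derivative of the remainder is bounded. The interpolation argument of Lemma 3, with Taylor's formula and $k=4$, bounds its first derivative by $O(d^{-3/2})$. This proves the first formula.

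For the other two, (7) lets us discard the exponentially unlikely event that a noise matrix has large norm. The matrix $Q-P$ has bounded norm and rank $r$, so $\operatorname{tr}Q=q+O(1/d)$. The law of $Q$ is orthogonally invariant, and $A_1$ is independent of $Q$. So for $j=1,2$, both $U^TQ^jU$ and $A_1^TQ^jA_1$ equal $(\operatorname{tr}Q^j)I+O(d^{-1/2})$, while $A_1^TQ^jU=O(d^{-1/2})$. As $E=O(d^{-1/2})$,
$$\tilde U^TQ^j\tilde U=U^TQ^jU+\Lambda_j+(\operatorname{tr}Q^j)E^2+O(d^{-3/2}),$$
where $\Lambda_j=O(1/d)$ is linear in $A_1$.

Substitute this in (4), and use $\|w_0\|^2=\operatorname{tr}Q^2/q^2+O(d^{-1/2})$ and $b^TE^2b=s\varsigma$. We obtain
$$\|w\|^2=\|w_0\|^2\big(1-s\varsigma(1+2/q)\big)+(\text{a term linear in }A_1)+O(d^{-3/2}),$$
$$z=-A_1^Tw_0-(1+1/q)Eb+O(1/d).$$
Both leading terms of $z$ are $O(d^{-1/2})$, and terms linear in $A_1$ have mean zero. Taking expectations proves the lemma. ∎

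#### Step 2: The range $d/T\le n\le Td$

Put $\zeta=\lambda/\eta=1/\tau-1$. At $p=1$ and $m=t$, we have $1+1/q=t/\tau$ and $1/G=1-\tau^2/t$. So (5) and Lemma 5 give

$$d\mathcal R(n)=G(t-\rho)+\frac{\Psi(t)}d+O(d^{-3/2}),\qquad
\Psi=\partial_\lambda\frac{\lambda(G-1)}{\sqrt D}+\frac{rG}t+\varsigma G(\zeta^2-1),\tag{11}$$

where $\Psi$ is evaluated with $p=1$ and $m=t$.

By (3), the only critical point of $G(t-\rho)$ is exactly $t_0=1+\lambda$. At $t_0$, with $p=1$,
$$L=2t_0,\quad v=2\lambda,\quad D=4t_0\lambda,\quad G=\frac{1+\kappa}{2\kappa},\quad G''=-D^{-3/2},$$
$$\partial_\lambda G=-2t_0D^{-3/2},\quad \zeta=\kappa,\quad \zeta'=-\frac{1+\kappa}{2t_0}.$$

The $t$-derivative of the first term of $\Psi$ is
$$\partial_\lambda\big[\lambda(1+\lambda-t)D^{-2}-\lambda v(G-1)D^{-3/2}\big].$$
Since $\partial_\lambda D=2L$, its value at $t_0$ is
$$\frac\lambda{D^2}-\frac{(v+\lambda-3\lambda vL/D)(G-1)+\lambda v\,\partial_\lambda G}{D^{3/2}}=\frac{2\lambda}{D^2}.$$
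Therefore
$$\Psi'(t_0)=\frac{2\lambda}{D^2}-\frac{r(1+\kappa)}{2\kappa t_0^2}-\frac{\varsigma(1+\kappa)^2}{2t_0}=D^{-3/2}(n_\star-t_0d).$$

Apply Lemma 3 with $k=9$ to the remainder in (11). For $n=t_0d+O(1)$, this gives
$$d^3\Delta\mathcal R(n)=(4t_0\lambda)^{-3/2}\big(n_\star-n-\tfrac12\big)+O(d^{-1/3}).$$
By the proof of Corollary 1, $\Delta\mathcal R$ changes sign only once on $[d/T,Td]$, for any fixed $T>t_0$. The last display locates that change at $n_2$.

#### Step 3: The range $n\le d/T$

For fixed $n$ and $d\to\infty$, we have $A_{trn}^TA_{trn}\to I$ and $U^TA_{trn}\to0$ in probability, while $\|w\|$ stays bounded. Hence
$$\mathcal R(n)\to(1+\lambda)^2\,b^TS\big(nS+(1+\lambda)I\big)^{-2}b.$$
The limit is strictly decreasing in $n$. So for any fixed $n_0$ and large $d$, we have $\Delta\mathcal R(n)<0$ for $n\le n_0$.

For $n_0\le n\le d/T$, use Lemma 2 on the range $N_0\le d$, so that its constants do not depend on $T$. The functions $\phi_i=(\tilde g_i(N,s)-\tilde g_i(N,0))/s$ are holomorphic and satisfy bounds of the same form as $\tilde g_i$. By (5) and (6), up to an exponentially small error,
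$$d\mathcal R(n)=g_0(n-r)+\frac d{n^2}\phi(n),\qquad \phi=\phi_2+\frac nd\big(r\tilde g_1(N,0)+\phi_1\big),$$
evaluated at $N=n-r$ and $s=1/n$.

Lemma 5 gives $\phi_2(N,1/d)\ge\varsigma-o(1)$, and $\phi_2$ is Lipschitz in $s$. So $\phi\asymp1$ if $n_0$ and $T$ are large. Lemma 2 and Cauchy's estimates also give $n^j\Delta^j\phi=O(1/T+1/n_0)$ for $j=1,2$. Consequently
$$-\Delta(d\phi/n^2)\asymp d/n^3,\qquad \Delta^2(d\phi/n^2)\asymp d/n^4.$$

Lemmas 3 and 4, with (3), give $\Delta g_0\asymp1/d$ in this range, and $\Delta^2g_0=O(d^{-2})$. Hence $\Delta\mathcal R<0$ for $n\le d^{2/3}/C$ and $\Delta\mathcal R>0$ for $Cd^{2/3}\le n\le d/T$. In between, $d/n^4\gg d^{-2}$, so $\Delta^2\mathcal R>0$. This gives the single valley $n_1\asymp d^{2/3}$.

#### Step 4: The range $n\ge Td$

Put $\iota=\sqrt{d/n}+d^{-1/2}$, $\Gamma=I+dUSU^T$ and $w_*=d\,\Gamma^{-1}USb$. To a data point with signal $x$ and noise $a$, associate
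$$\tilde y=\sqrt d\,\Gamma^{-1/2}(x+a),\qquad \xi=\sqrt d\,\big(\beta^Tx-w_*^T(x+a)\big).$$
Averaged over the test set, $\mathbb E\tilde y\tilde y^T=I$, $\mathbb E\tilde y\xi=0$ and $\sigma_*^2:=\mathbb E\xi^2=1+O(1/d)$. So $d$ times the test error of $w$ is $\sigma_*^2+\|h\|^2$, where $h=\Gamma^{1/2}(w-w_*)$.

We couple the sample sizes $n$ and $n+1$. Take a base sample of $n-r+1$ columns whose signal satisfies $XX^T=nUSU^T$.

- Appending $r-1$ columns with zero signal gives the model of size $n$.
- Appending $r$ columns with signal $US^{1/2}$ gives the model of size $n+1$.

Let $Y$ and $\xi$ collect the transformed base sample. Its estimator is
$$h=J^{-1}(Y\xi-\lambda d\,\Gamma^{-1/2}w_*),\qquad J=YY^T+\lambda d\,\Gamma^{-1}\succeq I/C.$$
We have $\mathbb EJ=nI+O(d)$. Standard Gaussian sample covariance bounds give $\|J/n-I\|=O(\sqrt{d/n})$. For large $T$, this norm exceeds $1/2$ with probability $O(e^{-n/C})$. Hence $nJ^{-1}=I+O(\iota)$.

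The matrix $U_\perp^TY$ is standard Gaussian and independent of $\xi$, and $\|\xi\|^2=n(1+O(\iota))$. Thus $\|U_\perp^TY\xi\|^2=nd(1+O(\iota))$. The $r$-vector $U^TY\xi$ has mean $(r-1)U^T\Gamma^{-1/2}w_*$ and fluctuations $O(\sqrt n)$. Also $d\,\Gamma^{-1/2}w_*=O(\sqrt d)$. Therefore
$$\|h\|^2=\frac dn\,(1+O(\iota)).$$

Appending either block $(Y_+,\xi_+)$ changes $h$ to
$$h_+=h+J^{-1}Y_+(I+Y_+^TJ^{-1}Y_+)^{-1}e,\qquad e=\xi_+-Y_+^Th.$$
The new columns are Gaussian, independent of each other and of the base sample, with bounded means and covariance $\Gamma^{-1}$. Put $\delta=\operatorname{Tr}(J^{-1}\Gamma^{-1})=O(d/n)$. Gaussian moment bounds give
$$Y_+^TJ^{-1}Y_+=\delta I+O(\sqrt d/n),\qquad Y_+^TJ^{-2}Y_+=\frac d{n^2}(I+O(\iota)),$$
as well as $h^TJ^{-1}Y_+=O(\sqrt d\,n^{-3/2})$ and $e=O(1)$. It follows that
$$\|h_+\|^2-\|h\|^2=\frac2{1+\delta}\,h^TJ^{-1}Y_+e+\frac d{n^2}\|e\|^2+O(\iota d/n^2).$$

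The summed second moments of the two blocks differ by exactly those of one average test point. Conditionally on the base sample, the means of $Y_+e$ therefore differ by $-h$, and those of $\|e\|^2$ differ by $\sigma_*^2+\|h\|^2$. Subtracting the two expansions gives
$$d\,\Delta\mathcal R(n)=\frac d{n^2}\big(-2+1+O(\iota)\big).$$
This is negative for all $n\ge Td$ once $T$ and $d$ are large. Steps 2–4 cover every $n\ge r$. ∎

### A.3 Proof of Theorem 3

Part 1 follows from (3). Let $\rho>0$ and $t_0=1+\lambda$. By (2) and (3), $F_\infty'$ has the sign of $-\chi$, where
$$\chi(t)=\rho D(\sqrt D+L)-2p\,t(t+\rho)(t_0-t).$$
Here $v=t-1+\lambda$, $D=v^2+4p\lambda$ and $L=v+2p$, so $\chi$ is smooth on all of $\mathbb R$.

**Part 2.** The product $DL$ is a monic cubic in $t$. With $u=v/\sqrt D\in(-1,1)$, we have $(D^{3/2})'''=9u-3u^3\ge-6$. Hence $\chi'''\ge12p>0$. So $\chi$ has at most three real zeros, counted with multiplicity, and $\chi\to-\infty$ as $t\to-\infty$.

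Since $\chi(0)>0$, one zero is negative. Also $\chi>0$ on $[t_0,\infty)$. On $(0,\infty)$, therefore, either $\chi\ge0$, or $\chi$ has exactly two zeros, both simple and below $t_0$. In the second case the larger zero is the only possible local maximum.

**Part 3.** Let $27\rho\le p$, which means $\rho\le1/28$. It suffices to find $t\ge1$ with $\chi(t)<0$.

If $\lambda\ge1$, take $t=t_0/2$. Then $\sqrt D<L<3t$, so $\chi(t)<54\rho t^3-2pt^3\le0$.

If $\lambda<1$, take $t=1$. Then $D<5\lambda$ and $\sqrt D<L<3$, so $\chi(1)<30\rho\lambda-2p\lambda<0$.

**Part 4.** For $t>\rho$ we have $L^2\ge4m(p+\lambda)$, so $D\ge L^2\lambda/(p+\lambda)$. Also $L=t+t_0-2\rho$. Write $x=t/t_0$. As $\lambda\to\infty$, uniformly in $\rho<t\le t_0$,
$$\frac{2t(t+\rho)(t_0-t)}{D(\sqrt D+L)}\le\frac{x^2(1-x)}{(1+x)^3}+O(1/\lambda)\le\frac1{27}+O(1/\lambda).$$
The last step is the AM–GM inequality for $x,x,1-x$. If $\rho/p>1/27$, then $\chi>0$ on $(\rho,\infty)$ for large $\lambda$. ∎

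### A.4 Proofs of Proposition 1 and Theorem 4

Write $\partial=\eta\,d/d\eta$. Then $\partial\tau=\tau(1-\tau)$, $\partial M_j=j(M_j-M_{j+1})$ and $\partial m=m-M_2>0$.

Let $\bar\tau=M_3/M_2$ and $V=M_4/M_2-\bar\tau^2$. These are the mean and variance of $\tau$ under weights proportional to $\tau^2$. Differentiation gives

$$\partial\log\gamma=1+\gamma-2\bar\tau,\qquad \partial\bar\tau=\bar\tau(1-\bar\tau)-3V.\tag{12}$$

*Proof of Proposition 1.* The factor $1+\rho/t$ is nonincreasing. So is $B$, because $dB/d\eta=-2\bar w^T\Sigma\bar P\Sigma\bar w$. Thus $F'\ge0$ implies $\partial\gamma\ge0$, that is, $m(2\bar\tau-1)\le M_2$.

Cauchy–Schwarz gives $M_1/p\le M_2/M_1\le\bar\tau$. Hence $m(2-p/M_1)\le M_1$, which rearranges to
$$t-1=m-p\le\eta\,(p/M_1-1).$$
By Jensen's inequality, $p/M_1$ is at most the average of $1/\tau_i=1+\lambda/(\eta\ell_i)$. This proves the bound. ∎

*Proof of Theorem 4.* Now $p=1$ and $m=t$. Recall that $\zeta=\lambda/\eta$, so that $\tau=\ell/(\ell+\zeta)$.

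**The threshold $3$.** By (12), $F_\infty'$ has the sign of
$$(1-t)M_2^2+t\,\Xi,\qquad \Xi=M_2^2+M_2-2M_3.\tag{13}$$
For any real $a$, the inequality $M_2^2\ge2aM_2-a^2$ gives
$$\Xi\ge\int(\tau-a)(a+\tau-2\tau^2)\,d\nu .$$
Suppose $K\le3$. Take $\ell,\ell'$ in the support of $\nu$, and put $x=\ell/\zeta$. Then
$$2\tau(\ell)^2-\tau(\ell)=\frac{x(x-1)}{(x+1)^2}<\frac x{x+3}\le\tau(\ell').$$
So we can choose $a$ strictly between $\max(2\tau^2-\tau)$ and $\min\tau$. Then $\Xi>0$, and (13) is positive for $t\le1$.

For $K>3$, take $\nu=(\delta_1+K\delta_K)/(K+1)$. As $\zeta\to0$,
$$\Xi=\zeta^2\Big[4\Big(\int\ell^{-1}d\nu\Big)^2-3\int\ell^{-2}d\nu\Big]+O(\zeta^3)=\zeta^2\Big[\frac{16}{(K+1)^2}-\frac3K\Big]+O(\zeta^3).$$
The bracket is negative. If $t\ge1$, then $\lambda/\zeta\ge1-M_1\ge\zeta/(K+\zeta)$, so $\zeta=O(\mu)$ as $\mu\to0$. For small $\mu$, (13) is therefore negative on all of $[1,\infty)$.

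**Uniqueness up to $7+4\sqrt3$.** At a critical point, (12) gives $\bar\tau>1/2$ and
$$\partial^2\log\gamma=6V-2\bar\tau(1-\bar\tau).$$
Let $\tau_\pm$ be the extreme values of $\tau$. Averaging $(\tau_+-\tau)(\tau-\tau_-)\ge0$ gives $V\le(\tau_+-\bar\tau)(\bar\tau-\tau_-)$.

Write $\tau_\pm=x_\pm/(1+x_\pm)$ and $\bar\tau=x/(1+x)$, so that $x_+/x_-=K$ and $x>1$. For $K>1$,
$$\frac V{\bar\tau(1-\bar\tau)}\le\frac{x_++x_--x-x_+x_-/x}{(1+x_+)(1+x_-)}<\frac{(\sqrt{x_+}-\sqrt{x_-})^2}{(\sqrt{x_+}+\sqrt{x_-})^2}=\Big(\frac{\sqrt K-1}{\sqrt K+1}\Big)^2 .$$
The middle step applies AM–GM to the numerator and the denominator. It is strict because equality would require $x^2=x_+x_-=1$.

The right side is at most $1/3$ when $K\le(2+\sqrt3)^2=7+4\sqrt3$, and $V=0$ when $K=1$. So every critical point is a nondegenerate maximum. There can then be only one.

**At most $k$ maxima.** Suppose $\nu$ has atoms $\ell_1,\dots,\ell_k$, and view $\gamma=M_2/t$ as a rational function of $\zeta$. The function $t=M_1+\lambda/\zeta$ has simple poles with positive residues at $0,-\ell_1,\dots,-\ell_k$. Its $k$ finite zeros are therefore simple and interlace these poles. The function $M_2$ has double poles at the points $-\ell_j$ and is positive elsewhere on the real line.

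Thus $\gamma$ has exactly $2k$ poles, all simple and negative. It has no negative zero and vanishes at infinity. The numerator of $d\gamma/d\zeta$ consequently has degree at most $4k-2$.

Between consecutive poles, $|\gamma|$ has a positive minimum. This accounts for $2k-1$ negative critical points. At most $2k-1$ positive ones remain, counted with multiplicity. So there are at most $k$ maxima, and if there are exactly $k$, all critical points are nondegenerate.

**Examples with several maxima.** Give $\ell_j$ a weight proportional to $1/\ell_j$. As $\lambda\to\infty$, locally uniformly in $\zeta>0$, the function $\lambda\gamma$ converges to
$$\zeta M_2\ \propto\ \sum_j\varphi(\log\zeta-\log\ell_j),\qquad \varphi(x)=\frac{e^x}{(1+e^x)^2}.$$
We have $\varphi''(x)>0$ exactly when $|x|>\log(2+\sqrt3)$. For two atoms with ratio $K>(2+\sqrt3)^2$, the midpoint in $\log\zeta$ is thus a strict local minimum, with a maximum on each side. For $k$ sufficiently separated atoms, the sum has a maximum near each atom.

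These maxima persist for large $\lambda$ and stay in a compact range of $\zeta$. On that range $t\ge\lambda/\zeta>1$, so all of them are under-parameterized. The preceding count shows that there are no other maxima and that all critical points are nondegenerate. ∎
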